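\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Synchronization of All-to-All Integrate-and-Fire Oscillators by Weak Inhibition: The Exact Threshold for Two-Stage Exponential Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Widening the delay distribution of a pulse-coupled network can destabilize a given cluster state. We ask how wide it must be before nothing competes with in-phase synchrony in a network of any size. We answer this for identical inhibitory integrate-and-fire oscillators with arbitrary leak, coupled all to all, when the delay is distributed as a sum of two independent exponential variables. This covers $\alpha$-function and double-exponential synapses. First, in the weak coupling approximation, networks of every size synchronize from almost every initial condition if and only if a symmetric pair does. The system has no gradient structure, and the proof uses a Lyapunov density that is tuned to the coupling. Second, for a fixed leak and a fixed shape of the distribution, this happens exactly when the width is at least a critical value, given by one elementary equation. Finally, above the critical width, almost global synchronization also holds for the pulse-coupled network itself, with self-coupling, once the coupling strength is below a bound that may depend on the network.
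\end{abstract}

\maketitle

\section{Introduction}

Oscillators that exchange pulses are a standard model for pacemaker cells and neurons. For identical integrate-and-fire units with instantaneous excitatory all-to-all coupling, Mirollo and Strogatz \cite{MS} proved that almost every initial condition ends in phase, however many units there are. Inhibition can synchronize too, provided that its effect is spread out in time \cite{VAE}.

Mallada and Tang \cite{MT} studied such spreading as an effect of heterogeneous delays. They approximate a large delayed network by a non-delayed one whose coupling function is $H=f*g$, the convolution of the original coupling $f$ with the delay density $g$. Their cut condition then predicts the width of $g$ at which one chosen state, made of three clusters, loses stability, and their simulations go on to synchronize.

This suggests a question that we have not seen asked. \emph{How wide must the delay distribution be before every competitor of the in-phase state is gone, for all network sizes at once, and which competitor is the last to go?} It is not enough to examine the phase-locked states. Convolution with a delay density generally gives an $H$ that is not odd, so there is no potential to exclude periodic, heteroclinic or chaotic attractors.

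We answer the question for inhibitory integrate-and-fire oscillators on a complete graph, when the delay consists of two independent exponential stages. The results relate to earlier work as follows.

\begin{itemize}
\item Network size (Section \ref{sec:size}): The pair is well understood, and its antiphase state is known to lose stability when the synapse is slow \cite{VAE,LR}. For larger networks of this type, the results we know are local or numerical \cite{AV,vV,GHC,PR}. Global results for other all-to-all models assume a single harmonic \cite{WS}, an odd coupling function \cite{MT,CRMB,PRY} or instantaneous pulses \cite{MS,PRC}, or they certify a network of a given size by computer \cite{Kud}. We prove that, in the weak coupling approximation, the inequality $H'(\pi)\le0$ is necessary and sufficient for almost global synchronization at every size. The last competitor is therefore the antiphase state.

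\item Delay width (Section \ref{sec:width}): The threshold in \cite{MT} concerns one equilibrium. We show that, as the distribution is dilated, the global property switches on exactly once. For a linear response curve and gamma delays of shape two, this happens when the standard deviation is about $0.264$ periods.

\item Coupling strength (Section \ref{sec:strength}): Averaging alone does not transfer a statement about almost every trajectory. We show that the density does transfer. Away from the critical width, the same threshold then governs the pulse-coupled network with self-coupling, for each fixed network and all sufficiently small coupling strengths.
\end{itemize}

The proof uses Rantzer's dual of the Lyapunov method \cite{Ran}, which was applied to all-to-all networks in \cite{Kud}. Our density is a product over the gaps between neighboring phases. It is modeled on the products of sines behind the Watanabe--Strogatz invariants \cite{WS,TN}. The idea of comparing the slope of the mean field at the ends of each gap with its increment across the gap, through a third derivative, appears in the analysis of equilibria by Polyanskiy, Rigollet and Yao \cite{PRY}. Two further steps make our condition exact. We reduce the inequality in $N$ phases to a condition on a function of one variable, and we tune a parameter of the density so that this condition holds all the way to the bifurcation of the pair.

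Section \ref{sec:model} introduces the model. Section \ref{sec:size} builds the density and arrives at the main result, Proposition \ref{prop:main}. Sections \ref{sec:width} and \ref{sec:strength} treat the width and the coupling strength, and Section \ref{sec:conclusion} lists what remains open. Two technical arguments are placed in the appendices.

\section{Oscillators with Distributed Delay}\label{sec:model}

\subsection{Pulse-coupled Model}

Time is scaled so that the natural period is $2\pi$. Oscillator $j$ emits a pulse of strength $w_j>0$ at each time $t_j^k$ at which its phase reaches $2\pi\equiv0$. We normalize $\sum_jw_j=1$. The pulse reaches every oscillator, including $j$, spread over time according to the delay density $g$:
\begin{equation}\label{eq:pulse}
\dot\theta_i=1+\varepsilon\kappa(\theta_i)Y(t),\qquad Y(t)=\sum_{j=1}^Nw_j\sum_kg(t-t_j^k).
\end{equation}
Two assumptions are in force throughout the paper.
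\begin{itemize}
\item The response curve is $2\pi$-periodic, and $\kappa(\theta)=\kappa_0-\int_0^\theta e^{\gamma t}dt$ on $[0,2\pi)$, where $\gamma\ge0$ and $\kappa_0$ is any constant.
\item $g$ is the density of the sum of two independent exponential variables with rates $\alpha,\beta>0$.
\end{itemize}
For $\gamma>0$ and $\kappa_0=-1/\gamma$, the voltage $V_i=1-e^{-\gamma\theta_i}$ obeys $\dot V_i=\gamma(1-V_i)-\varepsilon Y$. This is the inhibitory leaky integrate-and-fire network. The value $\gamma=0$ gives a linear response curve. When $\alpha=\beta$, the density $g(\psi)=\alpha^2\psi e^{-\alpha\psi}$ is the $\alpha$-function of \cite{AV,VAE}.

\subsection{Weak Coupling Approximation}

Put $\theta_i=t+\phi_i$ and average over one period. In the slow time $\varepsilon t$, this gives
\begin{equation}\label{eq:phase}
\dot\phi_i=\sum_{j=1}^Nw_jH(\phi_j-\phi_i),\qquad H=f*g,\qquad f(\theta)=\frac{\kappa(-\theta)}{2\pi}.
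\end{equation}
With equal strengths the term $j=i$ only adds a common rotation, and \eqref{eq:phase} is the non-delayed model of \cite{MT}. We say that \eqref{eq:phase} {\bf synchronizes} if the set of in-phase states is asymptotically stable and attracts almost every initial condition.

We need a formula for $H$. Write $F[\alpha,\beta,\gamma]$ for the second divided difference of a function $F(a)$, with the usual convention for repeated nodes. For $a>0$, the function $E_a(\theta)=e^{-a\theta}/(1-e^{-2\pi a})$ on $(0,2\pi)$ has Fourier coefficients $1/(2\pi(a+ik))$. For $\gamma>0$, $f$ is a constant minus a positive multiple of $E_\gamma$. Convolution with $g$ multiplies the $k$th coefficient by $\alpha\beta/((\alpha+ik)(\beta+ik))$. The second divided difference of $a\mapsto1/(a+ik)$ is the product of its values at the three nodes. Therefore, on $[0,2\pi]$,
\begin{equation}\label{eq:G}
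G(\theta):=H(0)-H(\theta)=C_0\,e_\theta[\alpha,\beta,\gamma],\qquad e_\theta(a)=\frac{e^{-a\theta}-1}{1-e^{-2\pi a}},
\end{equation}
where $C_0=\alpha\beta(e^{2\pi\gamma}-1)/(2\pi\gamma)>0$. The formula extends to $\gamma=0$ by continuity.

The values of $\partial_\theta e_\theta(a)$ at $\theta=2\pi$ and $\theta=0$ differ by $a$, whose second divided difference vanishes. Hence $H$ is continuously differentiable on the circle. From now on $G$ denotes the entire function given by the right side of \eqref{eq:G}. It satisfies $G(0)=G(2\pi)=0$, and $G'$ solves
\begin{equation}\label{eq:ode}
(\partial_\theta+\alpha)(\partial_\theta+\beta)(\partial_\theta+\gamma)\,y=0.
\end{equation}
Differentiating \eqref{eq:G} at $\pi$ gives
\begin{equation}\label{eq:chi}
H'(\pi)=\frac{C_0}{2}\,\chi[\alpha,\beta,\gamma],\qquad\chi(a)=\frac{a}{\sinh\pi a}.
\end{equation}

The remaining facts that we need about $G$ are proved in Appendix \ref{ap:shape}.

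\begin{claim}[Shape of the coupling]\label{cl:shape}
For all $\alpha,\beta>0$ and $\gamma\ge0$:
\begin{enumerate}
\item[(i)] $G'(0)=G'(2\pi)<0$, $\;G(\pi)>0$, and $G''(\pi)+\frac12G(\pi)>0$.
\item[(ii)] $G'$ has exactly two zeros $t_1<t_2$ in $(0,2\pi)$. Both are simple, and $G'''<0$ on $[0,t_1]$.
\item[(iii)] For every real $c$, the function $G'''+cG'$ has at most two real zeros, counted with multiplicity.
\end{enumerate}
\end{claim}

In particular $H'(0)>0$. Also $H(\pi)\ne H(0)$, so $H$ is never odd, even after a constant is subtracted.

\section{Effect of Network Size}\label{sec:size}

Our aim is to find a measure that the flow expands everywhere except at the in-phase states. A compact invariant set that avoids those states must then have measure zero.

\subsection{Preliminaries}

\subsubsection{Gap Dynamics}

All oscillators in \eqref{eq:phase} move in the same field $v(\phi)=\sum_jw_jH(\phi_j-\phi)$, so their cyclic order is preserved. There are finitely many orders, and we may fix one: $\phi_1\le\dots\le\phi_N\le\phi_{N+1}:=\phi_1+2\pi$. The gaps $x_i=\phi_{i+1}-\phi_i$ lie in the simplex $\Sigma=\{x\ge0:\sum_ix_i=2\pi\}$ and obey
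\begin{equation}\label{eq:gaps}
\dot x_i=X_i(x):=v(\phi_{i+1})-v(\phi_i)=x_ir_i(x),\qquad r_i(x)=\int_0^1v'(\phi_i+tx_i)\,dt.
\end{equation}
Every face of $\Sigma$ is invariant, and the vertices are the in-phase states.

At the vertex $x_k=2\pi$ we have $r_i=-H'(0)$ for $i\ne k$. Choose $\delta>0$ so that $r_i\le-H'(0)/2$ for $i\neq k$ on $U_k=\{x\in\Sigma:x_k>2\pi-\delta\}$, and put $U=\bigcup_kU_k$. Each $U_k$ is forward invariant and is attracted to its vertex. Thus the in-phase states are asymptotically stable. The set $K$ of points that do not converge to a vertex is compact, invariant and disjoint from $U$. We must decide when $K$ has measure zero.

\subsubsection{A Family of Densities}

For a parameter $c\le1$, let $s$ solve
\[
s''+\tfrac c4\,s=0,\qquad s(0)=0,\quad s'(0)=1.
\]
Then $s>0$ on $(0,2\pi)$. For instance, $s(\theta)=\theta$ when $c=0$, and $s(\theta)=2\sin(\theta/2)$ when $c=1$. The function $m=s'/s$ satisfies
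\begin{equation}\label{eq:m}
m'=-\frac1{s^2},\qquad m^2=\frac1{s^2}-\frac c4,\qquad m(a)-m(b)=\frac{s(b-a)}{s(a)s(b)}.
\end{equation}
For $\eta\ge0$ define $\rho_\eta(x)=\prod_is(x_i)^{\eta-1}$. The rate at which the flow expands the measure $\rho_\eta\,dx$ is
\begin{equation}\label{eq:Phi}
\Phi_\eta=\frac{\operatorname{div}(\rho_\eta X)}{\rho_\eta}=\operatorname{div}X-(1-\eta)\sum_ix_im(x_i)\,r_i(x).
\end{equation}
The right side is continuous in $(\eta,x)$ away from the vertices, including on the faces of $\Sigma$.

\begin{claim}\label{cl:null}
Let $K'\subset\Sigma$ be compact and invariant and contain no vertex. If $\Phi_0>0$ on $K'$, then $K'$ has measure zero.
\end{claim}

\begin{proof}
By compactness there are $\eta,b>0$ with $\Phi_\eta\ge b$ on $K'$. On $K'$ the density $\rho_\eta$ is at most a multiple of $\prod_ix_i^{\eta-1}$, which is integrable over $\Sigma$. So $I=\int_{K'}\rho_\eta\,dx$ is finite. Liouville's formula and invariance give $I\ge e^{bt}I$ for $t>0$. Hence $I=0$.
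\end{proof}

The rate $\Phi_0$ splits into one term for each sender. For a nonempty set $P=\{\theta_1<\dots<\theta_n\}\subset(0,2\pi)$, put $\theta_0=0$, $\theta_{n+1}=2\pi$ and
\begin{equation}\label{eq:D}
D(P)=\sum_{l=1}^nG'(\theta_l)-\sum_{l=0}^nm(\theta_{l+1}-\theta_l)\bigl(G(\theta_{l+1})-G(\theta_l)\bigr).
\end{equation}
Let $P_j$ be the set of distinct nonzero values of $\phi_j-\phi_i$ modulo $2\pi$. Away from the vertices,
\begin{equation}\label{eq:split}
\Phi_0=\sum_jw_jD(P_j).
\end{equation}

To check this, suppose first that all phases are distinct. By rotation invariance, $\operatorname{div}X$ equals the divergence of \eqref{eq:phase}, which is $-\sum_jw_j\sum_{i\ne j}H'(\phi_j-\phi_i)$. This gives the first sum in \eqref{eq:D}. Seen from oscillator $j$, the gap $x_i$ is an interval $[\theta_l,\theta_{l+1}]$, and $j$ contributes $w_j(G(\theta_{l+1})-G(\theta_l))$ to $X_i$. This gives the second sum. When a gap shrinks to zero, its term in the second sum cancels one term of the first. So \eqref{eq:split} extends to the faces by continuity.

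\subsection{Reduction to One Variable}

Put $S(\theta)=s(\theta)s(2\pi-\theta)$ and $R(\theta)=s(\theta)/s(2\pi-\theta)$. The value of $D$ on a single point is
\begin{equation}\label{eq:Pi}
\Pi(\theta):=D(\{\theta\})=G'-\mu G=S\,(G/S)',
\end{equation}
where
\begin{equation}\label{eq:mu}
\mu(\theta)=m(\theta)-m(2\pi-\theta)=\int_\theta^{2\pi-\theta}\frac{dt}{s(t)^2}.
\end{equation}
We call $c$ {\bf admissible} if there is a point $\theta^*\in(0,2\pi)$ such that
\begin{itemize}
\item $\Pi(\theta^*)\ge0$,
\item $\Pi/R$ is strictly decreasing on $(0,\theta^*]$, and
\item $\Pi R$ is strictly increasing on $[\theta^*,2\pi)$.
\end{itemize}
These conditions imply $\Pi(\theta)>0$ for $\theta\ne\theta^*$. They involve neither $N$ nor the strengths.

\begin{claim}\label{cl:reduce}
If $c$ is admissible, then $\Phi_0\ge0$ away from the vertices. Equality is possible only when $H'(\pi)=0$ and the state consists of two antipodal clusters.
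\end{claim}

\begin{proof}
Write $\Delta_l=\theta_{l+1}-\theta_l$. From \eqref{eq:D} and \eqref{eq:Pi},
\[
D(P)-\sum_{l=1}^n\Pi(\theta_l)=\sum_{l=1}^{n-1}\Bigl\{\bigl[m(\Delta_l)-m(2\pi-\theta_l)\bigr]G(\theta_l)-\bigl[m(\Delta_l)-m(\theta_{l+1})\bigr]G(\theta_{l+1})\Bigr\}.
\]
Let $k(a,b)=s(a)s(2\pi-b)/s(b-a)$. By the last identity in \eqref{eq:m}, the two square brackets equal $k(\theta_l,\theta_{l+1})/S(\theta_l)$ and $k(\theta_l,\theta_{l+1})/S(\theta_{l+1})$. Since $(G/S)'=\Pi/S$, we obtain
\begin{equation}\label{eq:DM}
D(P)=\sum_{l=1}^n\Pi(\theta_l)-\sum_{l=1}^{n-1}M(\theta_l,\theta_{l+1}),\qquad M(a,b)=k(a,b)\int_a^b\frac{\Pi}{S}\,d\theta.
\end{equation}
Because $R/S=s(2\pi-\theta)^{-2}$ and $1/(RS)=s(\theta)^{-2}$, equation \eqref{eq:m} also gives
\begin{equation}\label{eq:k}
\frac1{k(a,b)}=\int_a^b\frac{R(\theta)}{R(a)}\frac{d\theta}{S(\theta)}=\int_a^b\frac{R(b)}{R(\theta)}\frac{d\theta}{S(\theta)}.
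\end{equation}

If $b\le\theta^*$, then $\Pi(\theta)<\Pi(a)R(\theta)/R(a)$ on $(a,b)$, so $M(a,b)<\Pi(a)$. If $a\ge\theta^*$, the second integral in \eqref{eq:k} gives $M(a,b)<\Pi(b)$ in the same way. If $a<\theta^*<b$, then \eqref{eq:k} shows that $k(a,b)$ is smaller than both $k(a,\theta^*)$ and $k(\theta^*,b)$. As $\Pi\ge0$, it follows that
\[
M(a,b)\le M(a,\theta^*)+M(\theta^*,b)<\Pi(a)+\Pi(b).
\]

Apply these bounds in \eqref{eq:DM}. A point below $\theta^*$ is used only by the interval on its right. A point above $\theta^*$ is used only by the interval on its left. The point $\theta^*$ is never used. Hence $D(P)>0$ whenever $n\ge2$, and $\Phi_0>0$ at every state with at least three distinct phases.

For two clusters at separation $\theta$, the rate $\Phi_0$ is a combination of $\Pi(\theta)$ and $\Pi(2\pi-\theta)$ with positive coefficients. It can vanish only if $\theta=2\pi-\theta=\theta^*$. In that case it equals $\Pi(\pi)=-H'(\pi)$.
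\end{proof}

\subsection{Tuning the Density}

Let $q=G'''+cG'$ and
\[
L(\theta)=\int_0^\theta s(t)^2q(t)\,dt,\qquad J(\theta)=\int_\theta^{2\pi}s(2\pi-t)^2q(t)\,dt.
\]
Using $R'/R=m(\theta)+m(2\pi-\theta)$ and \eqref{eq:m}, one finds
\[
s^2R\,(\Pi/R)'=s^2G''-2ss'G'+2G.
\]
The right side vanishes at $0$ and has derivative $s^2q$, so it equals $L$. Together with the same computation from the end $2\pi$, this gives
\begin{equation}\label{eq:LJ}
(\Pi/R)'=\frac{L}{R\,s(\theta)^2},\qquad(\Pi R)'=-\frac{R\,J}{s(2\pi-\theta)^2}.
\end{equation}

\begin{claim}\label{cl:sign}
Suppose that $L(\theta^*)=J(\theta^*)=0$ for some $\theta^*\in(0,2\pi)$. Then $q(0)\ne0$, and both $L$ on $(0,\theta^*)$ and $J$ on $(\theta^*,2\pi)$ have the sign of $q(0)$.
\end{claim}

\begin{proof}
By Rolle's theorem, $q$ has a zero in each of the two open intervals. By Claim \ref{cl:shape}(iii), these zeros are simple and there are no others. So $q(0)$ and $q(2\pi)$ are nonzero and have the same sign. This is the sign of $L$ near $0$ and of $J$ near $2\pi$. A further zero of $L$ or $J$ in its interval would give a third zero of $q$.
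\end{proof}

\begin{claim}\label{cl:tune}
If $H'(\pi)\le0$, then some $c\le1$ is admissible.
\end{claim}

\begin{proof}
We write $\Pi_c$ and $\mu_c$ to show the parameter. Since $G'(\pi)\ge0$, Claim \ref{cl:shape} gives $t_1\le\pi\le t_2$. Since $G<0$ on $(0,t_1]$ and $G(\pi)>0$, the function $G$ has a unique zero $t_0$ in $(t_1,\pi)$. Moreover $G'>0$ on $[t_0,\pi)$, and $\Pi_c(t_0)=G'(t_0)>0$ for every $c$.

\emph{Step 1: if $\Pi_c(\theta^*)=\Pi_c'(\theta^*)=0$ for some $\theta^*\in(0,2\pi)$, then $c$ is admissible.} By \eqref{eq:LJ}, Claim \ref{cl:sign} applies. If $q(0)$ were positive, \eqref{eq:LJ} would give $\Pi_c\le0$ everywhere, which is false at $t_0$. So $q(0)<0$, and \eqref{eq:LJ} gives the required monotonicity.

\emph{Step 2: either $c=1$ is admissible, or $\Pi_1$ is negative somewhere in $(t_0,\pi)$.} For $c=1$ we have $R\equiv1$ and $\mu_1=\cot(\theta/2)$. The function $\Pi_1$ tends to $-G'(0)$ at both ends of $(0,2\pi)$, so it has a critical point $\theta^*$. There $L=J=0$. Also $q(0)=G'''(0)+G'(0)<0$ by Claim \ref{cl:shape}. By Claim \ref{cl:sign}, $\Pi_1$ is strictly decreasing before $\theta^*$ and strictly increasing after it. So $c=1$ is admissible unless $\Pi_1(\theta^*)<0$. We have $\theta^*<\pi$, because
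\[
\Pi_1'(\pi)=G''(\pi)+\tfrac12G(\pi)>0.
\]

It remains to show that $\Pi_1>0$ on $(0,t_0]$. On $[t_1,t_0]$ the terms $G'$ and $-\mu_1G$ are nonnegative and do not vanish together. On $[0,t_1]$ the function $h=-G'$ is convex, and it is positive except for $h(t_1)=0$. Thus, for $0\le t\le\theta<t_1$,
\[
h(t)\ge h(\theta)\frac{t_1-t}{t_1-\theta}\ge h(\theta)\frac{\pi-t}{\pi-\theta}.
\]
Integration over $t\in[0,\theta]$ gives
\[
-G(\theta)\ge h(\theta)\frac{\theta(2\pi-\theta)}{2(\pi-\theta)}=\frac{h(\theta)}{\mu_0(\theta)}.
\]
By \eqref{eq:mu}, $\mu_1>\mu_0$ on $(0,\pi)$. Hence $\Pi_1=-h-\mu_1G>0$ on $(0,t_1)$.

\emph{Step 3: in the second case, lower $c$ until $\Pi_c$ touches zero.} On $[t_0,\pi]$ consider
\[
T_c=\frac{\Pi_c}{G'}=1-\frac{\mu_c}{\pi-\theta}\cdot\frac{(\pi-\theta)G}{G'}.
\]
It extends to a function that is jointly continuous in $c\le1$ and $\theta\in[t_0,\pi]$. This follows from \eqref{eq:mu} and the fact that a zero of $G'$ at $\pi$, if there is one, is simple.

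For $c<0$ the function $s$ is increasing, so $0\le\mu_c/(\pi-\theta)\le2/s(t_0)^2$. This bound tends to zero as $c\to-\infty$, so $T_c\to1$ uniformly. Since $\min T_1<0$, there is a $c<1$ with $\min T_c=0$.

The minimum is not at $t_0$, where $T_c=1$. If it is at an interior point, then $\Pi_c$ and $\Pi_c'$ vanish there. If it is at $\pi$, then $G'(\pi)=0$, since otherwise $T_c(\pi)=1$. In that case $\Pi_c=G'T_c$ and its derivative vanish at $\pi$. Step 1 applies in both cases.
\end{proof}

\subsection{Almost Global Stability}

The preceding claims combine into the main result.

\begin{proposition}[Two oscillators decide]\label{prop:main}
For the model \eqref{eq:phase}, with any $\alpha,\beta>0$ and $\gamma\ge0$, the following are equivalent:
\begin{enumerate}
\item[(a)] The system synchronizes for every $N\ge2$ and all positive strengths $w_j$.
\item[(b)] The system synchronizes for $N=2$ and $w_1=w_2$.
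\item[(c)] $H'(\pi)\le0$, that is, $\chi[\alpha,\beta,\gamma]\le0$.
\end{enumerate}
When (c) fails, the system with equal strengths fails to synchronize for every even $N$.
\end{proposition}

\begin{proof}
Clearly (a) implies (b). Suppose that $H'(\pi)>0$, that $N$ is even and that the strengths are equal. Two antipodal clusters of equal size are then phase-locked. The Jacobian of \eqref{eq:phase} at this state is minus the Laplacian of a complete graph with the positive weights $H'(0)/N$ and $H'(\pi)/N$. So the state is exponentially stable modulo rotation and attracts an open set. This proves the last assertion, and shows that (b) implies (c).

Now assume (c), and take an admissible $c$ from Claim \ref{cl:tune}. If $H'(\pi)<0$, then $\Phi_0>0$ on $K$ by Claim \ref{cl:reduce}, and $K$ has measure zero by Claim \ref{cl:null}. If $H'(\pi)=0$, then $\Phi_0$ may vanish at finitely many points of $K$. Appendix \ref{ap:border} shows that $K$ still has measure zero.
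\end{proof}

\begin{remark}
For general coupling functions, (b) does not imply (a), even when the coupling is odd. Theorem 3 of \cite{CRMB} gives an odd coupling that synchronizes a pair but fails on every complete graph with $N\ge5$.
\end{remark}

\begin{remark}
A cluster behaves as one oscillator whose strength is the sum of the strengths of its members. Under (c), almost global synchronization therefore also holds inside every invariant subspace of cluster states, relative to the measure on that subspace.
\end{remark}

\section{Effect of Delay Width}\label{sec:width}

The standard deviation of the delay is $\sigma=(\alpha^{-2}+\beta^{-2})^{1/2}$. We fix the shape $\alpha/\beta$ and dilate the distribution, so that its mean grows in proportion to $\sigma$. The next claim shows that condition (c) cannot be lost by slowing down either stage.

\begin{claim}[Single crossing]\label{cl:cross}
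Fix $\beta>0$ and $\gamma\ge0$. The function $a\mapsto\chi[a,\beta,\gamma]$ has at most one zero on $[0,\infty)$, counted with multiplicity, and it is positive for large $a$.
\end{claim}

\begin{proof}
We have
\[
\sinh^3u\,\Bigl(\frac u{\sinh u}\Bigr)''=u(\cosh^2u+1)-\sinh2u=\sum_{n=3,5,\dots}\Bigl(\frac n4-1\Bigr)\frac{(2u)^n}{n!}.
\]
The first coefficient is negative and all the others are positive. Dividing by $u^3$ shows that $\chi''(0)<0$ and that $\chi''$ has exactly one zero on $[0,\infty)$, which is simple.

Let $\ell$ be the affine function that interpolates $\chi$ at $\beta$ and $\gamma$. By Rolle's theorem,
\[
\chi(a)-\ell(a)=(a-\beta)(a-\gamma)\,\chi[a,\beta,\gamma]
\]
has at most three zeros on $[0,\infty)$, counted with multiplicity. This gives the first assertion. Since $\chi'<0$ on $(0,\infty)$, the line $\ell$ has negative slope. As $\chi>0$, the second assertion follows.
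\end{proof}

\begin{proposition}[Critical width]\label{prop:width}
Fix $\gamma\ge0$ and the ratio $\alpha/\beta$. The equation $\chi[\alpha,\beta,\gamma]=0$ has exactly one solution $\sigma=\sigma_c\in(0,\infty)$. The system \eqref{eq:phase} synchronizes for all $N$ and all positive strengths if and only if $\sigma\ge\sigma_c$.
\end{proposition}

\begin{proof}
Apply Claim \ref{cl:cross} to $\alpha$ and then, by symmetry, to $\beta$. If $\chi[\alpha,\beta,\gamma]\ge0$, increasing both rates makes it strictly positive. It is positive for some pair of rates, and hence for all small $\sigma$. As $\sigma\to\infty$ it tends to $\chi[0,0,\gamma]$. This limit is $(\chi(\gamma)-\chi(0))/\gamma^2$ for $\gamma>0$ and $\chi''(0)/2$ for $\gamma=0$, and both are negative. So there is a single zero $\sigma_c$, with positive values below it and negative values above it. Now use Proposition \ref{prop:main}.
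\end{proof}

\begin{example}
Take a linear response curve ($\gamma=0$) and gamma delays of shape two ($\alpha=\beta$). With $u=\pi\alpha$, condition (c) becomes
\[
u^2\cosh u\ge\sinh^2u.
\]
This holds for $u\le u_c$, where $u_c\approx2.676$. The critical standard deviation is $\sigma_c=\sqrt2\,\pi/u_c$, or about $0.264$ periods. At or above this value, networks of every size synchronize. Below it, even a pair does not.
\end{example}

\section{Effect of Coupling Strength}\label{sec:strength}

We return to the pulse-coupled network \eqref{eq:pulse}. Its state consists of the phases and the vector $y=(Y,\dot Y)$. Between pulses $\dot y=Ay$, where $A$ has eigenvalues $-\alpha$ and $-\beta$. A pulse of oscillator $j$ adds $(0,\alpha\beta w_j)$ to $y$.

\begin{proposition}[Pulse-coupled network]\label{prop:pulse}
Fix $\kappa$, $g$, $N$ and the strengths.
\begin{enumerate}
\item[(a)] Suppose that $\sigma>\sigma_c$, and let $B\subset\mathbb R^2$ be bounded. There is an $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, for every $y(0)\in B$ and for almost every choice of initial phases, all phase differences in \eqref{eq:pulse} tend to zero modulo $2\pi$.
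\item[(b)] Suppose that $\sigma<\sigma_c$, that $N$ is even and that the strengths are equal. For all small $\varepsilon>0$, an open set of initial states of \eqref{eq:pulse} does not synchronize.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The return map.} As long as $y$ is bounded and $\varepsilon$ is small, all phases obey the same scalar equation and advance at speed $1+O(\varepsilon)$. So their cyclic order is preserved. Record the gaps $x\in\Sigma$ and the vector $y$ just after each pulse of oscillator 1. Between two records, the oscillators fire in the order $N,\dots,2,1$.

The return map $(x,y)\mapsto(x^+,y^+)$ is thus a composition of $N$ steps. Each step follows an analytic equation until a prescribed phase reaches $2\pi$, and then resets that phase and updates $y$. Here we use the analytic continuation of $\kappa$ from $[0,2\pi]$. By the implicit function theorem, the map is analytic in $(x,y,\varepsilon)$ for $x$ near $\Sigma$, $y$ bounded and $\varepsilon$ small. It preserves each face $x_i=0$, because equal phases stay equal.

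For $\varepsilon=0$ we have $x^+=x$ and $y^+=\Lambda y+p(x)$, where $\Lambda=e^{2\pi A}$ and $p$ is analytic. The fixed point $\bar y(x)=(I-\Lambda)^{-1}p(x)$ describes the input $Y$ generated by periodic firing with gaps $x$. If $y=\bar y(x)$, then to first order in $\varepsilon$ one cycle changes $\theta_i-t$ by
\[
\varepsilon\int_0^{2\pi}\kappa(t+\phi_i)Y(t)\,dt=2\pi\varepsilon\sum_jw_jH(\phi_j-\phi_i).
\]
The function $x_i^+-x_i$ is divisible by both $x_i$ and $\varepsilon$. In terms of $z=y-\bar y(x)$, we therefore have
\begin{equation}\label{eq:return}
x_i^+=x_i\bigl[1+2\pi\varepsilon\,\tilde r_i(x,z,\varepsilon)\bigr],\qquad z^+=\Lambda z+\varepsilon\,\zeta(x,z,\varepsilon),
\end{equation}
where $\tilde r_i$ and $\zeta$ are smooth and $\tilde r_i(x,0,0)=r_i(x)$. Choose a norm with $\|\Lambda\|=\lambda<1$. For any fixed $Z$ and all small $\varepsilon$, the convex set $\Sigma\times\{|z|\le Z\}$ is mapped into itself. We take $Z$ large enough that this set contains the first record whenever $y(0)\in B$. The constants $C,C',b,\ell_0$ and the constants in $O(\cdot)$ below do not depend on $\varepsilon$.

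\emph{Images of the initial phases.} Fix $y(0)\in B$ and $\theta_1(0)$. The other initial phases range over finitely many convex polytopes, on each of which the order of the phases in $[0,2\pi)$ is fixed. Work in the interior of one polytope, and regard the successive records $(x^n,z^n)$, $n\ge0$, as smooth functions on it. The map $x^0$ is within $O(\varepsilon)$ of an affine isomorphism in the $C^1$ norm, and $z^0$ has bounded derivative. So the differences between any two solutions satisfy $|\Delta z^0|\le\ell_0|\Delta x^0|$ for some $\ell_0\ge1$.

If $|\Delta z|\le\ell|\Delta x|$ with $\ell\le\ell_0$, then \eqref{eq:return} gives
\[
|\Delta x^+|\ge(1-C\varepsilon)|\Delta x|,\qquad|\Delta z^+|\le(\lambda\ell+C\varepsilon)|\Delta x|.
\]
By induction, for small $\varepsilon$ every $x^n$ is injective and has an invertible Jacobian matrix $dx^n$. Moreover, there is an $n_0=n_0(\varepsilon)$ such that
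\begin{equation}\label{eq:flat}
|z^n|\le C'\varepsilon,\qquad\|dz^n(dx^n)^{-1}\|\le C'\varepsilon\qquad(n\ge n_0).
\end{equation}

\emph{Proof of (a).} Here $H'(\pi)<0$. By Claims \ref{cl:reduce} and \ref{cl:tune} and compactness, we can fix $c$ and $\eta,b>0$ with $\Phi_\eta\ge b$ on $\Sigma\setminus U$. Let $n\ge n_0$ and $x^n\notin U$. From \eqref{eq:return} and \eqref{eq:flat},
\begin{align*}
dx^{n+1}(dx^n)^{-1}&=I+2\pi\varepsilon\,dX(x^n)+O(\varepsilon^2),\\
\frac{\rho_\eta(x^{n+1})}{\rho_\eta(x^n)}&=1-2\pi\varepsilon(1-\eta)\sum_ix_i^n\,m(x_i^n)\,r_i(x^n)+O(\varepsilon^2).
\end{align*}
The second estimate is uniform up to the faces, because \eqref{eq:return} controls the ratios $x_i^+/x_i$ and $s(t)/t$ is smooth and positive on $[0,2\pi)$. Thus $W_n=\rho_\eta(x^n)|\det dx^n|$ satisfies
\[
\frac{W_{n+1}}{W_n}=1+2\pi\varepsilon\,\Phi_\eta(x^n)+O(\varepsilon^2)\ge1+\pi b\varepsilon.
\]

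Let $\Omega$ be the set of initial phases for which $x^n\notin U$ for all $n\ge n_0$. Then $W_n\to\infty$ on $\Omega$. But injectivity gives $\int_\Omega W_n\le\int_{\Sigma\setminus U}\rho_\eta<\infty$. By Fatou's lemma, $\Omega$ has measure zero.

For all other initial phases, $x^n\in U_k$ for some $k$ and some $n\ge n_0$. From then on $\tilde r_i\le-H'(0)/4$ for $i\ne k$, so these gaps decay geometrically. Between records they change by a bounded factor. Fubini's theorem, applied to $\theta_1(0)$, completes the proof.

\emph{Proof of (b).} Here $H'(\pi)>0$, so the state $x^*$ with two equal antipodal clusters is a linearly stable rest point of \eqref{eq:gaps}. For large $C'$, the bound $|z|<C'\varepsilon$ is preserved by \eqref{eq:return}. Under this bound $x^+=x+2\pi\varepsilon X(x)+O(\varepsilon^2)$. In the norm given by a quadratic Lyapunov function, and in a small ball around $x^*$, it follows that
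\[
|x^+-x^*|\le(1-b\varepsilon)|x-x^*|+O(\varepsilon^2)
\]
for some $b>0$. For small $\varepsilon$, the gaps therefore never leave this ball, which we may choose to stay away from the vertices.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For all-to-all inhibitory integrate-and-fire oscillators with two-stage exponential delays, the weak coupling model has one critical delay width for all network sizes together. It is the width at which the antiphase state of a pair loses stability. From that width on, almost every trajectory of every network ends in phase.

Several questions remain. Our bound $\varepsilon_0$ may depend on $N$, and we do not know whether it must. We have treated the convolved model of \cite{MT} and the pulse-coupled network with distributed delay. We have not treated a finite network in which each link has one frozen random delay, where the cyclic order is not preserved. Finally, adding a fixed conduction delay or a third stage invalidates the zero count in Claim \ref{cl:shape}. It would be interesting to know for which other delay distributions two oscillators still decide.

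\appendix

\section{Proof of Claim \ref{cl:shape}}\label{ap:shape}

\emph{Part (i).} By the mean value theorem for divided differences, $F[\alpha,\beta,\gamma]>0$ whenever $F''>0$ on $(0,\infty)$. By \eqref{eq:G}, the quantities $-G'(0)$, $G(\pi)$ and $G''(\pi)+\frac12G(\pi)$ are positive multiples of the second divided differences of
\[
u\coth u,\qquad-\tanh\frac u2,\qquad F(u)=\frac{2u^2}{\sinh u}-\pi^2\tanh\frac u2,
\]
respectively. Here $u=\pi a$, and affine terms have been dropped. The first function has second derivative $2(u\coth u-1)/\sinh^2u>0$. The second has second derivative $(\cosh u-1)^2/\sinh^3u>0$. For the third,
\begin{align*}
F''(u)\sinh^3u&=4\sinh^2u-8u\sinh u\cosh u+2u^2(\cosh^2u+1)+\pi^2(\cosh u-1)^2\\
&=\sum_{n=4,6,\dots}\left[\frac{(n-1)(n-8)}4+\pi^2\Bigl(\frac12-2^{1-n}\Bigr)\right]\frac{(2u)^n}{n!}.
\end{align*}
Each bracket is at least $-3+3\pi^2/8$, which is positive.

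\emph{Part (ii).} The characteristic roots of \eqref{eq:ode} are real. By repeated use of Rolle's theorem, a nonzero solution has at most two real zeros, counted with multiplicity. The solution $G'$ is negative at $0$ and $2\pi$ and has integral zero between them. So it has exactly two zeros $t_1<t_2$, both simple, and it is positive between them.

The functions $G''$ and $G'''$ are also nonzero solutions of \eqref{eq:ode}, and $G''\to0$ at $+\infty$. Let $t_3\in(t_1,t_2)$ be a maximum point of $G'$. Then $G''(t_3)=0$ and $G'''(t_3)\le0$.

If $\gamma>0$, then $G'\to0$ at $+\infty$, so $G''$ has a second zero beyond $t_2$. It follows that $G'''$ has two zeros in $(t_3,\infty)$. If $\gamma=0$, then $G'''$ has a zero in $(t_3,\infty)$, and it solves $(\partial_\theta+\alpha)(\partial_\theta+\beta)y=0$, which allows only one zero. In both cases $G'''$ has no zero in $(-\infty,t_3]$. It is therefore negative there.

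\emph{Part (iii).} The function $G'''+cG'$ solves \eqref{eq:ode}, so it suffices to show that it is not identically zero. Otherwise $G'$ would solve $y''+cy=0$. A nonzero solution of this equation has either at most one real zero or infinitely many, whereas $G'$ has exactly two. \qed

\section{Proof of Proposition \ref{prop:main} when $H'(\pi)=0$}\label{ap:border}

Fix an admissible $c$. By Claim \ref{cl:reduce}, $\Phi_0\ge0$ on $K$, and its zeros are states with two antipodal clusters. These are midpoints of edges of $\Sigma$. Let $x^*\in K$ be one of them, with $x^*_k=x^*_l=\pi$. We first show that $K$ has measure zero near $x^*$.

On the edge through $x^*$ there are two clusters, of total strengths $w$ and $1-w$. Their separation obeys
\[
\dot\theta=wG(\theta)-(1-w)G(2\pi-\theta)=S(\theta)\bigl[w\,Q(\theta)-(1-w)\,Q(2\pi-\theta)\bigr],\qquad Q=G/S.
\]
Since $Q'=\Pi/S$, the bracket is strictly increasing. So the edge has at most one interior rest point, and all its other interior points move to a vertex. Because $x^*\in K$, it is that rest point. This settles $N=2$, so assume $N\ge3$.

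Use as coordinates $\xi=x_k-\pi$ and the small gaps $x_i$, $i\ne k,l$. Let $\nu$ be the sum of the small gaps. For a small gap, $r_i(x^*)$ is $-H'(0)$ times the strength of the cluster that contains it. Hence, in a small box $V=\{|\xi|<\delta_1,\ \nu<\delta_2\}$, there are positive constants $b_1,b_2,b_3$ with
\[
-b_2\le r_i\le-b_1\quad(i\ne k,l),\qquad|\dot\xi-h(\xi)|\le b_3\nu.
\]
Here $h$ is the vector field on the edge, so $\xi h(\xi)>0$ for $\xi\ne0$. Since $K$ is closed, we can decrease $\delta_2$ so that the sides $|\xi|=\delta_1$ do not meet $K$. Then $K\cap V$ is forward invariant.

Wherever the quantity $|\xi|-(b_3/b_1)\nu$ is positive, its time derivative is at least $|h(\xi)|$. If it were positive at a point of $K\cap V$, then $|\xi|$ would stay bounded away from zero, the quantity would grow at least linearly, and the trajectory would leave $V$. Therefore $|\xi|\le(b_3/b_1)\nu$ on $K\cap V$.

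Let $\Omega$ be a compact subset of $K\cap V$ in the interior of $\Sigma$. At time $t$ its image lies in the region
\[
|\xi|\le Ce^{-b_1t},\qquad C^{-1}e^{-b_2t}\le x_i\le\delta_2\quad(i\ne k,l),
\]
for some constant $C$. On $V$ the density $\rho_0$ is comparable to $\prod_{i\ne k,l}x_i^{-1}$. So the $\rho_0$-measure of the image is $O(t^{N-2}e^{-b_1t})$, which tends to zero. But this measure is nondecreasing in $t$, because $\Phi_0\ge0$. Thus $\Omega$ has measure zero, and so does $K\cap V$.

Now remove from $K$ every trajectory that meets one of these finitely many boxes. The removed set is relatively open in $K$. It is the union of the images of the sets $K\cap V$ at rational times, so it has measure zero. What remains is compact and invariant, and $\Phi_0>0$ on it. By Claim \ref{cl:null}, it has measure zero as well. \qed

\end{document}
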